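# Three's a crowd: undecidability in gridworlds with walls and objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Burns & Tang model a multi-agent gridworld by a cube complex, the *modified state complex*, and regard two plans as essentially the same when they are homotopic in it. Unlike the state complexes of Abrams, Ghrist & Peterson, this complex can fail Gromov's Link Condition. We study the global cost of that local defect in gridworlds which may contain interior walls and movable objects, and find a sharp threshold in the number of agents. With at most two agents, the complex is always aspherical and homotopy of plans is decidable. With three agents, every finitely presented group embeds in the fundamental group for a suitable maze, even one containing just two $2\times2$ blocks of cells. Consequently, there is a single finite three-agent gridworld in which no algorithm can decide whether two plans are homotopic, or find a shortest plan in a given homotopy class.

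## 1 Introduction

Representing the states of a system as a geometric space turns questions about plans into questions about paths. This is especially productive when the space is non-positively curved (NPC). A compact NPC complex is aspherical, its fundamental group has solvable word problem, and a path can be shortened locally until it is optimal in its homotopy class [BH99]. Abrams, Ghrist & Peterson showed that the *state complexes* of reconfigurable systems are always NPC, and used this to optimise plans [AG04, GP07].

Burns & Tang [BT22] applied this framework to gridworlds, with one change. So that the fundamental group would record how agents move relative to one another, they filled in the loop made by a lone agent walking around a $2\times2$ block. Their modified complexes need not be NPC. For agent-only gridworlds, they showed that the defects are small and signal possible collisions. They suggested that geodesic algorithms could be adapted by adding local detours, hypothesised that large empty rooms give classifying spaces for braid groups, and left the effect of movable objects open. The underlying question is how much of the NPC theory survives their modification.

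Our main contribution is an answer to this question for general rooms with objects. For two agents, asphericity and decidability both survive (Theorem 5.2). For three agents, the fundamental group can contain any finitely presented group (Theorem 5.1). Homotopy of plans is then undecidable in one fixed gridworld, even among plans whose agents and objects trace the trivial braid (Corollary 6.1).

The closest topological work concerns rectangular rooms without objects. There, the modified state complex is the unlabelled version of the cubical model for hard squares in [ABKMS23], and recent results identify its homology with that of planar configuration spaces in large ranges [GKW26, PWZ26]. Universality theorems are known in concurrency theory, for execution spaces of semaphore programs [Zie16] and for state spaces of shared-variable systems [FKL24]. Those theorems design a program to suit the target space. Here the two rules of motion are fixed, the room is planar, and there are only three agents. Finally, reachability in push-pull puzzles is known to be computationally hard [PRB16, DGL17], and our gadgets follow the style of those reductions. Reachability in a finite gridworld is, however, always decidable.

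## 2 Modified state complex of a gridworld

A *room* is a finite set $R\subset\mathbb Z^2$ of *cells*. The other points of $\mathbb Z^2$ are *walls*. We do not require the room to be a rectangle. A *state* labels each cell as agent ($A$), object ($O$), or empty floor ($\cdot$). States change by two kinds of *generator*, each of which exchanges two local states on a set of cells called its *support*:

- **Move.** On two neighbouring cells, $(A,\cdot)\leftrightarrow(\cdot,A)$.
- **Push/Pull.** On three consecutive cells of a row or column, read in either direction, $(A,O,\cdot)\leftrightarrow(\cdot,A,O)$.

A *dance floor* is a $2\times2$ block contained in $R$. It supports a *dance*, whose four local states each have one agent and three empty cells. These are joined in a square by four Moves.

**Definition 2.1** (Modified state complex [BT22]). Take one vertex for each state. Take a cube of dimension $l+2m$ for each choice of $l$ generators and $m$ dances with pairwise disjoint supports, together with labels on the remaining cells. Its vertices are obtained by choosing a local state on each support. A *gridworld* is a room with an initial state, and its *modified state complex* $\mathcal S'$ is the component containing that state.

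Omitting dances gives the original state complex, which is NPC.

It is convenient to number the agents, so that each generator or dance is performed by a specified agent. Objects remain indistinguishable. We write $X$ for the resulting complex on all states with the given numbers of agents and objects. The component of $X$ containing the initial state is a finite cover of $\mathcal S'$.

A *plan* is an edge path. Homotopies of plans fix their endpoints. Two plans are homotopic exactly when they differ by *elementary changes*: inserting or deleting a step followed by its reverse, and replacing two consecutive sides of a square by the other two.

Regard agents and objects as points moving in the union of the unit squares centred on the cells. A closed plan then traces a *braid* in this region, and homotopic plans trace the same braid.

## 3 Building a gridworld from a group

Let $G$ be a finitely presented group. Choose a finite connected simplicial $2$-complex with fundamental group $G$ and at least one triangle. Cut each triangle into three quadrilaterals by joining its centre to the midpoints of its sides. Let $V_1$ consist of the original vertices and the centres, let $V_2$ consist of the midpoints of all edges, and let $V_3$ be the set of quadrilaterals. The corners of $w\in V_3$ form a pair $A_w\subset V_1$ and a pair $B_w\subset V_2$.

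**Definition 3.1** (The complex $L$). Let $\Gamma$ be the complete bipartite graph on $V_1$ and $V_2$, and let $\lambda_w$ be its $4$-cycle on $A_w\cup B_w$. Form $L$ by attaching to each $\lambda_w$ a cone with apex $w$.

The complex $L$ is flag, meaning that pairwise adjacent vertices span a simplex. Topologically, it is the original $2$-complex with extra edges attached. Thus $\pi_1(L)$ is the free product of $G$ and a free group. A similar use of rectangles to present arbitrary groups appears in [GR12].

We build the room from corridors of width one and the gadgets below. In the figures, `#` is a wall and arrows show the intended direction of travel. Agents are free to ignore the arrows.

```
    # v # # # v #          # # # # # # #
    # f t z t f #          > > . # . < <
    # # v # v # #          # # s m s # #
                           # # # v # # #
      interlock                merge
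```
*Figure 1: Initially there is an object on each cell `t` and on the cell `m`.*

- An **interlock** consists of two *doors*. An agent on `f` opens a door by pushing its object from `t` to `z`, and can then leave along the outgoing corridor. Both doors cannot be open at once. Either half may be reflected in the middle row, so the two corridors can run in the same or opposite directions.
- A **merge** has two entrances and one exit. An agent passes by pushing the object from `m` to the opposite side cell `s`, which blocks the other entrance.
- A **split** is an empty T-junction with one entrance and two exits.
- A **turnstile** is shown in Figure 2. It is the only gadget containing a dance floor, namely $\{0,1\}^2$.

```
    y =  3     # P # I # #
         2     # . # . # #
         1     # p . . # #
         0     E . q # # #
        -1     # # r . . #
        -2     # # . # . #
        -3     # # . . . #
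        -4     # # # Q # #
          x = -1 0 1 2 3 4
```
*Figure 2: A turnstile, with ports $I,E,P,Q$ and objects $p,q,r$.*

The room is assembled in four steps.

1. Take two turnstiles, numbered $1$ and $2$, the second rotated by a half-turn. Each keeps its own coordinates. Join $E_1$ to $P_2$ and $E_2$ to $P_1$ by disjoint corridors. The other ports face outwards in the cyclic order $I_1,Q_1,I_2,Q_2$.

2. Run a bundle of parallel directed *trails* inwards to each of these four ports. The bundle at $I_i$ has one trail for each $v\in V_i$. It fans out, through splits, from a dead-end *home* cell $h_i$. The bundle at $Q_k$ has one trail $(w,k)$ for each $w\in V_3$. Both of these bundles fan out from one home $h_3$, using a corridor which passes around the outside of $h_1$. Near the inner end of each trail, mark a *gate*: a pair of neighbouring cells in the middle of a long straight corridor. After the gates, merges combine each bundle into a single corridor leading to its port.

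3. Consider each $w\in V_3$, each $k\in\{1,2\}$, and each $v\in V_1\cup V_2$ which is not adjacent to $w$ in $L$. The trails $v$ and $(w,k)$ lie in neighbouring bundles. Permute the trails within those bundles until these two face each other, and pass them through the two doors of an interlock. Do this for one triple $(v,w,k)$ after another, always before the gates.

4. The permutations in Step 3 create crossings within bundles. Replace each crossing as in Figure 3. The two doors with the same number lie on the same side of the picture, so their corridors can be bent to meet without further crossings.

```
    left in  --[1]--\                 /--[1]-- left out
                     merge ---> split
    right in --[2]--/                 \--[2]-- right out
```
*Figure 3: A crossing. Doors with the same number form an interlock. One trail runs from left in to right out, and the other from right in to left out.*

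The result is a planar diagram. After scaling it up, we can draw its corridors in the grid so that they meet the gadgets only at their ports and create no other adjacencies. The room then has exactly two dance floors. In the initial state $s_0$, agent $i$ stands on $h_i$ and the objects are placed as in Figures 1 and 2.

## 4 Dancing through the turnstiles

To cross a turnstile from $I$ to $E$, an agent needs someone else to remove either $p$ or $q$. Agents 1 and 2 can remove $p$ for each other, and agent 3 can remove both copies of $q$. The objects thus act much like the flags in a mutual exclusion protocol [Dij65].

Let $\{i,j\}=\{1,2\}$ and $v\in V_i$. The *route* $\alpha_v$ is the following sequence of generators for agent $i$:

- follow trail $v$ from $h_i$ to $I_i$, pushing through doors and merges;
- cross dance floor $i$ along $(1,1),(0,1),(0,0)$;
- walk through $E_i$ and $P_j$, and pull $p_j$ from $(0,1)$ to $(0,2)$.

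The route $\alpha'_v$ is the same, except that it crosses by way of $(1,0)$.

For $w\in V_3$, the route $\gamma_w$ takes agent 3 along trail $(w,1)$ to $Q_1$. There it pulls $r_1$ to $(2,-1)$, walks back around the ring, and pulls $q_1$ to $(1,-1)$. It then walks home using only Moves, and does the same along trail $(w,2)$ at turnstile 2.

The *footprint* of a route is the union of its supports. For $a\in V_1$ and $b\in V_2$, the construction has three properties:

- **(R1)** The footprints of $\alpha_a$ and $\alpha_b$ meet only in the cells $(0,1)$ of the two turnstiles.
- **(R2)** The footprints of $\alpha'_a$ and $\alpha'_b$ are disjoint.
- **(R3)** If $v\in A_w\cup B_w$, the footprints of $\alpha_v$ and $\gamma_w$ are disjoint.

Let $s_v$ be the state obtained from $s_0$ by placing the agent and objects where $\alpha_v$ would leave them. From $s_a$, agent 2 can perform $\alpha_b$, because $p_2$ is out of its way. Agent 1 can then perform $\alpha_a$ in reverse, because $p_1$ is out of its way. This gives a plan from $s_a$ to $s_b$. Sending the edge $ab$ to this plan defines a map
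$$\kappa:\Gamma\to X .$$

We will also use the following description. Let $T_i$ be the tree formed by joining abstract copies of the paths $\alpha_v$, for $v\in V_i$, at their initial point $0$. Name its leaves by the elements of $V_i$. Then $\Gamma$ is identified with
$$(V_1\times T_2)\cup(T_1\times V_2)\subset T_1\times T_2,$$
where the coordinates record the progress of agents 1 and 2.

**Lemma 4.1.** *Each loop $\kappa(\lambda_w)$ is null-homotopic in $X$, and $\kappa(\Gamma)$ lies in the component of $s_0$.*

*Proof.* By (R3), every step of $\gamma_w$ commutes with every step of $\kappa(\lambda_w)$. The loop is therefore freely homotopic to the same sequence of steps performed after $\gamma_w$. In that sequence, an agent crossing a dance floor has the floor to itself. The dance squares let us replace each $\alpha_v$ by $\alpha'_v$.

For $v\in A_w\cup B_w$, the route $\alpha'_v$ can be performed from the state $\gamma_w[s_0]$. By (R2), our new loop extends over the product of the subtrees of $T_1$ and $T_2$ spanned by $A_w$ and $B_w$. This product is contractible.

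Finally, for $a\in A_w$, performing $\gamma_w$, then $\alpha'_a$, then $\gamma_w$ in reverse leads from $s_0$ to $s_a$. ∎

Thus $\kappa$ induces a homomorphism $\iota:\pi_1(L)\to\pi_1(X)$.

## 5 Two's company, three's a crowd

Our main theorem says that the gridworld imposes no further relations. Recall that a finitely generated subgroup is *undistorted* if its own word metric is comparable to the ambient one.

**Theorem 5.1** (Three agents). *For every finitely presented group $G$, there is a gridworld with walls and objects, three agents, and exactly two dance floors, such that $G$ embeds in $\pi_1(\mathcal S')$ as an undistorted subgroup. Every element of this subgroup traces the trivial braid.*

The proof is in Appendix A.2. The difficulty is that agents who get through the turnstiles can enter one another's trails and dismantle the gadgets. We do not try to describe the states they can reach. Instead, we map $X$ to an NPC complex, whose universal cover remembers the gates through which the agents first escaped. That information suffices to construct a left inverse to $\iota$ on a covering space of $X$.

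The Link Condition can already fail for two agents in a $2\times3$ room [BT22]. Nevertheless, three is the least number of agents for which Theorem 5.1 can hold.

**Theorem 5.2** (Two agents). *For every gridworld with at most two agents, and any arrangement of walls and objects, $\mathcal S'$ is aspherical and $\pi_1(\mathcal S')$ has solvable word problem.*

The proof is in Appendix A.3.

## 6 Applications to planning

There is a finitely presented group with unsolvable word problem, by the Novikov–Boone theorem. There is also a finitely presented group containing all finitely presented groups, by Higman's embedding theorem (see [LS77, Chapter IV] for both). We apply Theorem 5.1 to the latter.

**Corollary 6.1.** *There is a single three-agent gridworld, with walls and objects, which has the following properties.*

1. *Every finitely presented group embeds in $\pi_1(\mathcal S')$.*
2. *No algorithm decides whether a closed plan is null-homotopic, even if the plan is promised to trace the trivial braid.*
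3. *No algorithm converts every plan into a shortest homotopic plan, or into one whose length is within a constant factor of the shortest.*
4. *There is no computable function $f$ such that every null-homotopic plan of length $n$ can be contracted by elementary changes through plans of length at most $f(n)$.*
5. *No finite-dimensional aspherical complex has the same fundamental group as $\mathcal S'$. In particular, no finite NPC cube complex does.*

*Proof.* The first statement is immediate. The subgroup given by Theorem 5.1 contains a finitely generated group with unsolvable word problem. Choosing a closed plan for each of its generators gives the second statement.

An algorithm as in the third statement would return the empty plan exactly on null-homotopic inputs. A function as in the fourth would let us test null-homotopy by a finite search. Both contradict the second statement.

Finally, $\pi_1(\mathcal S')$ has torsion, whereas the fundamental group of a finite-dimensional aspherical complex does not. ∎

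The original state complex of this same gridworld is NPC. All five phenomena therefore come from filling in the dances on two $2\times2$ blocks.

**Remark 6.2.** The corollary concerns optimisation within a homotopy class. A shortest plan between two states, with no topological constraint, can still be found by searching the finite state graph.

## 7 Conclusions and future directions

Small failures of Gromov's Link Condition can have unbounded global consequences. In gridworlds with walls and objects, the modified state complex remains aspherical, with decidable homotopy of plans, for up to two agents. For three agents its fundamental group can carry far more than braiding, and no system of local detours can recover optimisation within homotopy classes in general.

Our construction relies on both walls and objects. It says nothing against Burns & Tang's hypothesis for large empty rooms, and we do not know whether the word problem is solvable for all agent-only gridworlds, or for all rectangular ones. It also concerns their particular choice of cubes. Ghrist & Peterson [GP07] and Burns & Tang both ask which other cycles of the state graph should be filled. In view of Corollary 6.1, a concrete test for any local filling rule which includes dances is whether it makes homotopy of plans decidable.

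## A Appendix

### A.1 Mathematical background on cube complexes and graphs of spaces

**Cube complexes.** By Gromov's Link Condition, a finite cube complex is NPC exactly when its vertex links are flag simplicial complexes. Its universal cover is then CAT(0). In a CAT(0) cube complex, declare opposite sides of each square equivalent. Each resulting class of edges is *dual* to a *hyperplane*, whose *carrier* is the union of the cubes containing those edges. Two hyperplanes *cross* if they are dual to adjacent sides of a square. We use the following standard facts [Sag14, Wis12].

- **(F1)** A hyperplane divides the vertices into two half-spaces, and its dual edges are exactly the edges joining them. Its carrier is convex. Two hyperplanes cross if and only if all four intersections of their half-spaces are non-empty.
- **(F2)** If the links of a subcomplex of an NPC complex are full subcomplexes of the ambient links, then each component of its preimage in the universal cover is convex.
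- **(F3)** Finitely many pairwise intersecting convex subcomplexes have a common vertex.
- **(F4)** If an edge has exactly one end in a convex subcomplex, then the subcomplex lies on one side of the dual hyperplane. Every hyperplane crossed by a shortest edge path between two disjoint convex subcomplexes separates them.

**Graphs of spaces.** A graph of aspherical spaces with $\pi_1$-injective attaching maps is aspherical, and its fundamental group is that of the associated graph of groups [SW79]. Suppose the graph is finite and the groups are finitely generated. By the normal form theorem, the word problem is then solvable provided that, in each vertex group, we can solve the word problem, decide membership in each incident edge group, and compute preimages in that edge group.

### A.2 Proof of Theorem 5.1

We use the gridworld of Section 3 and show that $\iota$ is injective.

**Before agent 3 escapes.** A *gate Move* is a Move whose support is a gate. Let $D$ be the set of states reachable from $s_0$ without agent 3 performing a gate Move.

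Let $N_i$ be the directed graph of cells along the corridors leading from $h_i$. It passes through doors along `f`→`t` and through merges along `s`→`m`. For $i=1,2$, it ends at the cell $(1,1)$ of turnstile $i$. For $i=3$, it ends at the first cells of the gates. These three graphs are disjoint and have no directed cycles.

**Lemma A.1.** *Every state in $D$ has the following properties.*

1. *Each door's object is on its cell `t` or `z`. Each merge's object is on `m` or a cell `s`. Each $p$ is on $(0,1)$ or $(1,1)$, and each $q$ and $r$ is unmoved.*
2. *For each $i$, there is an object-free directed path in $N_i$ from $h_i$ to agent $i$.*
3. *If an agent stands at the gate of a trail, then every door on that trail is open.*

*Proof.* Properties 1 and 2 hold at $s_0$. We check that they are preserved by each permitted generator.

Consider a Move by agent $i$. Apart from the far cells of agent 3's gates, the only cells outside $N_i$ which neighbour it are the cells `z` and, for $i=1,2$, the cells $(0,1)$ and $(1,0)$ of turnstile $i$. By property 1, each of these holds an object whenever the agent is next to it. So the Move follows an edge of $N_i$. A forward Move extends the path. A backward Move retraces the path, since the only cells with two incoming edges are the cells `m`, and when the agent is on `m` one side cell holds the object.

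For a Push/Pull, we consider each position of the object.

- *A door's object on `t`.* By property 2, no agent is on `z` or on the cell following `t`. From `f`, a wall prevents pulling. The object can only be pushed to `z`.
- *A door's object on `z`.* The other door is closed, so its object prevents pushing. The object can only be pulled back to `t`.
- *A merge's object on `m`.* By property 2, no agent is on the cell following `m`. From a side cell, a wall prevents pulling. The object can only be pushed to the opposite side.
- *A merge's object on `s`.* Walls prevent an agent in the incoming corridor from pushing or pulling it. An agent on `m` can only pull it back.
- *The object $p$.* The walls at $(-1,1)$ and $(3,1)$ allow only a pull from $(0,1)$ to $(1,1)$, or the reverse push.
- *The objects $q$ and $r$.* From $(1,1)$, pushing $q$ is prevented by $r$, and pulling it is prevented by the wall at $(1,2)$. No agent is next to $r$.

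So property 1 is preserved. In each pull, the agent retraces the last edge of its path and the object lands on the cell just vacated. In each push, the agent advances along $N_i$ and the object lands off all three paths. For a merge, this last claim holds because the only edge leaving the opposite side cell leads to `m`, which held the object. So property 2 is preserved.

For property 3, note that every door on the agent's path is open. The path therefore contains at most one door of each interlock. At each crossing in Figure 3, it must pass from left to right or from right to left. Tracing it backwards from the gate, we find that it follows that gate's trail all the way. ∎

At every vertex of $\kappa(\Gamma)$, either agent 1 or agent 2 is at the end of its route, and hence outside its graph $N_i$. Thus **$\kappa(\Gamma)$ has no vertex in $D$.**

**The shadow complex.** Add to the room three abstract sites, one *seat* for each agent, with possible labels $0,1,2$. Define the *shadow* $\bar s$ of a state $s$ as follows. If agent $i$ is on dance floor $k$, relabel its cell as empty and label its seat $k$. Otherwise, leave the agent in place and label its seat $0$. Objects are unchanged.

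Let $\phi$ be a generator performed by agent $i$, other than a Move within a dance floor. Define a generator $\bar\phi$ whose support is that of $\phi$ together with seat $i$, and whose local states are the shadows of those of $\phi$. These two local states are distinct.

Let $Z$ be the finite cube complex on all labellings of the cells and seats, with cubes given by sets of generators $\bar\phi$ having pairwise disjoint supports. Disjointness is a pairwise condition, so its links are flag, as in [GP07]. Hence $Z$ is NPC.

Taking shadows extends to a map $X\to Z$. Indeed, the generators in a cube of $X$ belong to different agents, so their shadows also have disjoint supports. We collapse the coordinates given by dances and by Moves within dance floors.

In $Z$, take the subcomplex of cubes which involve no gate Move, and let $\Omega$ be its component containing $\bar s_0$.

**Lemma A.2.** *Each vertex of $\Omega$ is the shadow of exactly one state. This state lies in $D$, and each agent is on the home side of its gates.*

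*Proof.* Suppose that $s$ is such a state. All seats in $\bar s$ have label $0$, so $s$ is the only state with that shadow. For the same reason, $\bar\phi$ can be applied at $\bar s$ only if $\phi$ can be applied at $s$. If $\phi$ is not a gate Move, then $\phi[s]\in D$. No gate is crossed, since Lemma A.1 confines Pushes and Pulls to the gadgets. The claim follows by induction from $s_0$. ∎

**Remembering the gates.** Let $\widetilde Z$ be the universal cover of the component of $Z$ containing $\bar s_0$. Fix a component $\widetilde\Omega$ of the preimage of $\Omega$. It is convex by (F2).

Say that a hyperplane $H$ is *bordering* if it is dual to an edge with exactly one end in $\widetilde\Omega$. Write $H^+$ for its half-space which misses $\widetilde\Omega$. All edges dual to $H$ carry the same generator. By Lemma A.2, this is a Move of some agent across one of its own gates. Define the *type* $\tau(H)$ to be the vertex of $L$ naming that gate's trail, where $(w,1)$ and $(w,2)$ both have type $w$.

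**Lemma A.3.** *If two distinct bordering hyperplanes satisfy $H^+\cap H'^+\neq\emptyset$, then their types are adjacent in $L$.*

*Proof.* The other two half-spaces both contain $\widetilde\Omega$. The outer end of an edge leaving $\widetilde\Omega$ across $H$ lies in $H^+$ but not in $H'^+$, and symmetrically for $H'$. By (F1), the hyperplanes cross. Their generators therefore belong to different agents.

The two carriers and $\widetilde\Omega$ meet pairwise, so they share a vertex by (F3). In the corresponding state of $D$, the two agents stand at the two gates. By Lemma A.1, all doors on both trails are open, so no interlock joins these trails. By Step 3 of the construction, and since $\Gamma$ is complete bipartite, their types are adjacent. ∎

From now on, replace $X$ by the component of $s_0$. Let
$$\widehat X=X\times_Z\widetilde Z$$
be the pulled-back covering space of $X$, and let $\widehat D$ be the set of its vertices lying over $D$.

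For a cube $C$ of $\widehat X$, let $\sigma(C)$ be the set of types of those bordering hyperplanes $H$ for which the image of $C$ has a vertex in $H^+$. If two distinct such half-spaces meet a cube, they share a vertex of it. Since $L$ is flag, Lemma A.3 shows that $\sigma(C)$ is empty or spans a simplex of $L$. Also, $\sigma(C')\subseteq\sigma(C)$ for each face $C'$ of $C$.

If a vertex $x$ is not in $\widehat D$, its image is not in $\widetilde\Omega$, by Lemma A.2. Then $\sigma(x)\ne\emptyset$ by (F4). Choose
$$\ell(x)\in\sigma(x).$$

Next, let $J$ be any hyperplane of $\widetilde Z$ dual to a gate Move. If its carrier meets $\widetilde\Omega$, then $J$ is bordering, and we put $\ell(J)=\tau(J)$. Otherwise, (F4) gives a bordering hyperplane separating the carrier from $\widetilde\Omega$. Choose one, and let $\ell(J)$ be its type. In both cases, $\ell(J)\in\sigma(e)$ for every edge $e$ of $\widehat X$ whose image is dual to $J$.

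**A cocycle.** Fix a spanning tree of $L$. It assigns an element $g(u,v)\in\pi_1(L)$ to each pair of equal or adjacent vertices, with
$$g(u,v)\,g(v,v')=g(u,v')\qquad\text{whenever }u,v,v'\text{ lie in a simplex.}\tag{1}$$

An edge with exactly one end in $\widehat D$ is a gate Move of agent 3, by the definition of $D$. We may therefore label each oriented edge $xy$ of $\widehat X$ by
$$
c(xy)=\begin{cases}
g(\ell(x),\ell(y)) & \text{if } x,y\notin\widehat D,\\
1 & \text{if } x,y\in\widehat D,\\
g(\ell(J),\ell(y)) & \text{if } x\in\widehat D,\ y\notin\widehat D,
\end{cases}
$$
where $J$ is dual to the image of $xy$, and $c(yx)=c(xy)^{-1}$.

**Lemma A.4.** *The product of the labels along an edge path depends only on its homotopy class.*

*Proof.* We check that the product around each square $C$ is trivial. This is clear if all its vertices lie in $\widehat D$. If none does, it follows from (1) applied in $\sigma(C)$.

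Otherwise, $C$ has a side $xy$ with $x\in\widehat D$ and $y\notin\widehat D$. This side is a gate Move of agent 3, so $C$ is not a dance. Let $x'y'$ be the opposite side. The sides $xx'$ and $yy'$ belong to another agent, so $x'\in\widehat D$ and $y'\notin\widehat D$. The images of $xy$ and $x'y'$ are dual to the same hyperplane $J$. Since $\ell(J),\ell(y),\ell(y')\in\sigma(C)$,
$$c(xy)\,c(yy')=g(\ell(J),\ell(y'))=c(xx')\,c(x'y').\qquad∎$$

*Proof of Theorem 5.1.* The shadow of a route $\alpha_v$ omits its two Moves within the dance floor. It can therefore be performed in $Z$ starting from $\bar s_0$. Moreover, the shadows of $\alpha_a$ and $\alpha_b$ have disjoint footprints. Hence the composite $\Gamma\to X\to Z$ extends over $T_1\times T_2$, sending $(0,0)$ to $\bar s_0$. Lift this extension to $\widetilde Z$ so that $(0,0)$ lands in $\widetilde\Omega$. This determines a lift
$$\widehat\kappa:\Gamma\to\widehat X$$
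of $\kappa$, which avoids $\widehat D$.

Fix $a\in V_1$. The lifted path from $(0,0)$ to $(a,0)$ stays in $\widetilde\Omega$ until its gate Move, where it crosses a bordering hyperplane of type $a$. That generator is not used again on the way to $(a,0)$, nor anywhere in $\{a\}\times T_2$. Thus $a\in\sigma(x)$ for every vertex $x$ of $\widehat\kappa(\{a\}\times T_2)$. Symmetrically, $b\in\sigma(x)$ for every vertex $x$ of $\widehat\kappa(T_1\times\{b\})$.

Put $k_v=g(\ell(\widehat\kappa(v)),v)$ for $v\in V_1\cup V_2$. Applying (1) along the two halves of the edge $ab$, we find that the labels along $\widehat\kappa(ab)$ multiply to
$$k_a\,g(a,b)\,k_b^{-1}.$$
So for any loop $\lambda$ in $\Gamma$, based at a fixed vertex $a$, the labels along $\widehat\kappa(\lambda)$ multiply to
$$k_a\,[\lambda]\,k_a^{-1},\tag{2}$$
where $[\lambda]$ is its class in $\pi_1(L)$. Every element of $\pi_1(L)$ has the form $[\lambda]$.

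Suppose that $\kappa(\lambda)$ is homotopic to a plan of length $n$. Lift the homotopy to $\widehat X$. By Lemma A.4, the element (2) is a product of $n$ elements from the finite set $\{g(u,v)\}$. The case $n=0$ shows that $\iota$ is injective, and the general case shows that its image is undistorted. Since $G$ is a free factor of $\pi_1(L)$, and $\pi_1(X)$ has finite index in $\pi_1(\mathcal S')$, the group $G$ embeds in $\pi_1(\mathcal S')$ without distortion.

Finally, regard the agents and objects as points. Each crossing $(1,1),(0,1),(0,0)$ in $\kappa(\Gamma)$ can be straightened to the diagonal of the dance floor, since no other point is in the triangle at that time. The straightened routes can be performed from $s_0$ independently and without collisions. So the map from $\Gamma$ to the configuration space of points is homotopic to one which extends over $T_1\times T_2$. Every loop in $\kappa(\Gamma)$ therefore traces the trivial braid. ∎

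### A.3 Proof of Theorem 5.2

Call a space *tame* if each component is aspherical and has a finitely generated fundamental group with solvable word problem. Call it *graph-like* if it is homotopy equivalent to a finite graph. Compact planar polyhedra are graph-like. We cut $X$ into tame pieces, following the strategy used for braid groups of graphs and complexes in [Ghr01, AP15].

**Lemma A.5.** *Consider a finite graph of spaces with tame vertex spaces and graph-like edge spaces. Suppose that each attaching map $Y_e\to Y_v$ can be followed by a map to a graph-like space $\Theta$ so that the composite is $\pi_1$-injective. Then the total space is tame.*

*Proof.* The attaching maps are $\pi_1$-injective. By Appendix A.1, it remains to decide membership in the edge groups and to find preimages.

Given $y\in\pi_1(Y_v)$, map it to the free group $\pi_1(\Theta)$, where membership in a finitely generated subgroup is decidable. If its image does not come from $\pi_1(Y_e)$, then neither does $y$. Otherwise, a search finds the unique $y'\in\pi_1(Y_e)$ with the same image. We then test whether $y'$ maps to $y$, using the word problem in $\pi_1(Y_v)$. ∎

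For a room $R$, let $K(R)$ be the planar square complex with a vertex for each cell, an edge for each neighbouring pair, and a square for each dance floor.

**Lemma A.6.** *The complex of two numbered agents in a room without objects is tame.*

*Proof.* Write $K=K(R)$, and write $F_2(M)$ for the space of ordered pairs of distinct points of $M$. The complex in question is the union of the products $C\times C'$ of disjoint closed cubes of $K$.

We first recall why this union is a deformation retract of $F_2(K)$. Treat the products which meet the diagonal in order of decreasing dimension. If $C=C'$, retract radially from the centre. If $C\ne C'$, the diagonal meets $C\times C'$ in a non-empty convex polytope inside a proper face. Its complements in $C\times C'$ and in $\partial(C\times C')$ are both contractible, so the first deformation retracts to the second.

Now delete from $K$, as points, all vertices with disconnected link. Each component of what remains is a point, an interval, or a planar surface, possibly with boundary. The space $F_2$ of this remainder is a disjoint union of products of two components and of spaces $F_2(M)$ for single components $M$. The products are tame, as is $F_2(M)$ for a point or an interval. For a surface, we may pass to its interior. Then $F_2(M)$ fibres over $M$ with fibre a punctured copy of $M$ [FN62]. It is aspherical, and its fundamental group is a semidirect product of two finitely generated free groups. So it is tame too.

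Restore the deleted vertices one at a time. Suppose that $K'=K''\cup\{v\}$ and that $F_2(K'')$ is tame. The space $F_2(K')$ is covered by $F_2(K'')$, the open set
$$U_1=\{(x,y): |x-v|<\tfrac13\min(1,|y-v|)\},$$
and the set $U_2$ obtained by exchanging the coordinates. The sets $U_1$ and $U_2$ are disjoint. Each is the product of $K''$ with an open cone on the link of $v$. This link is a proper subcomplex of a $4$-cycle, so its components are contractible.

Up to homotopy, $F_2(K')$ is therefore a graph of spaces built from $F_2(K'')$ and copies of the graph-like space $K''$, glued along copies of $K''$. For an attaching map coming from $U_1$, projection to the second coordinate gives the identity of $K''$. For $U_2$ we use the first coordinate. Lemma A.5, applied componentwise, shows that $F_2(K')$ is tame. ∎

Let $X_1(R)$ be the complex of one agent in $R$, with any number of objects. It is the disjoint union of the complexes $K(R\setminus\omega)$, over all sets $\omega$ of object positions, with Push/Pull edges attached. In particular, it is graph-like.

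**Lemma A.7.** *Let $\Sigma\subseteq R$ be three consecutive cells of a row or column, and let $o\in\Sigma$. The inclusion $X_1(R\setminus\Sigma)\to X_1(R)$ which places an object on $o$ is $\pi_1$-injective on each component.*

*Proof.* Suppose that $\omega\cap\Sigma=\{o\}$. The unit squares of the plane with a vertex in $\Sigma$ form a $2\times4$ rectangle, and each interior edge of this rectangle has an end in $\Sigma$. The squares with vertex $o$ are missing from $K(R\setminus\omega)$. Starting from these, collapse the other squares of the rectangle one at a time, each through an interior edge shared with a square which is already absent. This leaves the subcomplex $K(R\setminus(\omega\cup\Sigma))$ untouched.

For every other $\omega$, collapse all squares of $K(R\setminus\omega)$. What remains of $X_1(R)$ is the image of $X_1(R\setminus\Sigma)$ with vertices and edges added. Adding vertices and edges is $\pi_1$-injective. ∎

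*Proof of Theorem 5.2.* With at most one agent, $\mathcal S'$ is graph-like. For two agents, consider the subcomplexes
$$W\subseteq Y\subseteq X,$$
where $Y$ omits the cubes in which agent 1 performs a Push/Pull, and $W$ omits those in which either agent does. Objects are stationary in $W$, so $W$ is tame by Lemma A.6.

We obtain $Y$ from $W$ by attaching products $[0,1]\times K(R\setminus(\Sigma\cup\omega))$. There is one for each Push/Pull of agent 2, with support $\Sigma$, and each set $\omega$ of positions of the other objects. Forgetting agent 2 defines a map $W\to X_1(R)$. Its composite with either attaching map is
$$K(R\setminus(\Sigma\cup\omega))\hookrightarrow X_1(R\setminus\Sigma)\hookrightarrow X_1(R).$$
The first inclusion is $\pi_1$-injective because the planar pieces of $X_1$ are joined only by edges. The second is $\pi_1$-injective by Lemma A.7. So $Y$ is tame by Lemma A.5.

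We obtain $X$ from $Y$ by attaching, for each Push/Pull of agent 1 with support $\Sigma$, products of $[0,1]$ with components of $X_1(R\setminus\Sigma)$. Agent 1 moves no objects in $Y$, so forgetting it defines a map $Y\to X_1(R)$. The composite with either attaching map is an inclusion from Lemma A.7. So $X$ is tame by Lemma A.5.

A component of $X$ is a finite cover of $\mathcal S'$. Asphericity and solvability of the word problem both pass from a finite cover to its base. ∎
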